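\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Stationary optimal strategies for coordination\\
under entropic constraints}
\author{Claude}
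\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-run cost of the coordination game of Gossner, Hern\'andez,
and Neyman is the value of a linear program with an entropic
constraint. This value is the same whether or not the uninformed player
observes past states. We ask whether a time-invariant pair of strategies
can achieve it exactly at every stage. When the constraint is active, we
prove that this is always possible, in pure strategies, if past states
are observed, and never possible, even with public randomization, if
they are not. More generally, for every deterministic monitoring of the
states, we characterize the stage distributions of stationary
strategies, apart from an explicit degenerate family. The optimal
strategies come from an arithmetic coder with zero Lyapunov exponent
that synchronizes in both directions of time. In symmetric games, we
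also determine how much the uninformed player must know about the next
$n$ states in a stationary optimal play: the minimum is
$\varsigma\sqrt{2n/\pi}+O(\ln n)$, with $\varsigma$ explicit.
\end{abstract}

\noindent\textbf{Keywords} entropic constraints $\cdot$ repeated games
$\cdot$ stationary codes $\cdot$ synchronization of random maps

\noindent\textbf{Mathematics Subject Classification} 91A20 $\cdot$
94A34 $\cdot$ 37A35

\section{Introduction}

In this paper, we determine when the solution to a linear program with
an entropic constraint can be played exactly in the repeated game from
which the program comes. In this game, two players share a cost that
depends on their actions and on an i.i.d.\ state. Player~1 knows all the
states in advance and can inform player~2 only through her actions.

The constraint is due to Gossner, Hern\'andez, and Neyman \cite{GHN},
whose player~2 observes past actions and past states. Cuff and Zhao
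\cite{CZ} proved that the limit value is unchanged if he observes only
past actions. Noisy observations are treated in \cite{LLB,LT}, and
finite blocklength bounds for a related coordination problem appear in
\cite{MCL}. Brice\~no-Arias and Le~Treust \cite{BL} compute the optimal
distribution by a Bregman proximal gradient method, separating the cases
of an inactive and of an active constraint.

The coding theorems of \cite{GHN,CZ} use block codes, which need slack
in the constraint. An active solution has no slack, so these theorems
approach it with longer and longer blocks. They do not say whether a
single rule, applied at every date, realizes it. In the special case of
lossy source coding, the known evidence is negative. Mao, Gray, and
Linder \cite[Section~III]{MGL} note the lack of simple conditions for
the existence of an optimal stationary code, and they observe that none
exists for a Gaussian source.

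In this work, we answer the question for every game with an active
constraint (Theorem~\ref{t:value}). If player~2 observes a function
$\phi$ of each past state, a stationary optimal pair exists if and only
if some solution depends on the state only through $\phi$. Thus the
value is always attained in the model of \cite{GHN} and never in the
model of \cite{CZ}. This follows from a characterization of the stage
distributions of stationary strategies (Theorem~\ref{t:main}), in which
a combinatorial condition appears on the boundary of the feasible set.
We also prove a sharp square-root law for the information that must be
sent in advance (Theorem~\ref{t:sqrt}). As a consequence of
Theorem~\ref{t:value}, a stationary code with feedforward attains the
distortion-rate function of a finite memoryless source exactly, at rates
$\ln 2,\ln 3,\ldots$ for which the minimal distortion is out of reach.

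Several of our tools have antecedents. Recursive schemes that approach
the rate-distortion function with feedforward were given by Martinian
and Wornell \cite{MW} and, in terms of dynamical systems, by Shayevitz
\cite{Sh}. Our coder is of this type, and it recycles randomness as in
bits-back coding \cite{TBB}. The use of a recurrent random walk to code
without entropy slack goes back to Meshalkin \cite{Me}. Homburg and
Kalle \cite{HK} proved, for a family of affine interval maps with zero
Lyapunov exponent, that two orbits are close at most times because their
close encounters have infinite mean duration. We use this mechanism in a
quantitative form, for maps whose law depends on the current point.
Public randomization is removed by successive approximations in the
manner of Ornstein \cite{Or}. Finally, our lower bound is related to the
square-root obstruction of Harvey and Peres \cite{HP} for finitary
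codes.

Section~\ref{s:mot} states the problem. Section~\ref{s:pre} contains the
necessary conditions and a synchronization estimate. We construct the
strategies in Section~\ref{s:crit} and derive the characterization in
Section~\ref{s:gen}. Section~\ref{s:info} is devoted to the square-root
law and to examples.

\section{Motivation}\label{s:mot}

Let $A$, $B$, and $S$ be nonempty finite sets with $|A|\ge2$ and
$|S|\ge 2$, let $p\in\Delta(S)$ have full support, and let $(c_{ab}^s)$
be real costs. Given $q\in\Delta(A\times B)^S$, we denote by
$(\ba,\bb,\bs)$ a random triple with law $p_sq_{ab}^s$ and by $\nu$ the
law of $\bb$. Logarithms are natural. Set
\begin{equation}\label{e:g}
g(q)=\sum_{a,b,s}p_sq_{ab}^s\ln\frac{q_{ab}^s}{\nu_b}
=H(\bb)-H(\ba,\bb\mid\bs)=H(\bs)-H(\ba,\bs\mid\bb).
\end{equation}
The program studied in \cite{BL} is
\begin{equation}\label{e:P}\tag{$P$}
v=\min\big\{c(q)\ \big|\ q\in\Delta(A\times B)^S,\ g(q)\le0\big\},
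\qquad c(q)=\sum_{a,b,s}p_sc_{ab}^sq_{ab}^s.
\end{equation}
Let $\Delta_0$ be the set of minimizers of $c$ over
$\Delta(A\times B)^S$ and set $g_0=\min_{\Delta_0}g$. The constraint is
\emph{active} if $g_0>0$, that is, if the minimal cost is not attainable
in the sense of \cite{BL}.

Now let $(s_t)_{t\in\ZZ}$ be i.i.d.\ with law $p$. We write $s_i^j$ for
$(s_i,\ldots,s_j)$, and $s_{\le t}$, $s_{<t}$, $s_\ZZ$ have the obvious
meaning. Fix a map $\phi$ defined on $S$, called the \emph{monitoring}.
After stage $t$, player~2 observes the action $a_t$ of player~1 and the
signal $z_t=\phi(s_t)$. An injective $\phi$ gives the model of
\cite{GHN} and a constant $\phi$ gives that of \cite{CZ}; these are the
classes $\Sigma$ and $\Pi$ of \cite{BL}. A \emph{device} is a stationary
process $\omega=(\omega_t)_{t\in\ZZ}$ with values in a standard Borel
space, independent of $s_\ZZ$ and known to both players.

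\begin{definition}
A \emph{stationary pair} consists of a device and of measurable maps
$\sigma$ and $\tau$, which define the actions
\begin{equation}\label{e:pair}
(\forall t\in\ZZ)\quad
a_t=\sigma\big((s_{t+k},\omega_{t+k})_{k\in\ZZ}\big),\qquad
b_t=\tau\big((a_{t-k},z_{t-k})_{k\ge1},(\omega_{t+k})_{k\in\ZZ}\big).
\end{equation}
It is \emph{pure} if it does not use the device. It \emph{implements}
$q$ if $(a_0,b_0,s_0)$ has law $p_sq_{ab}^s$, and it is \emph{optimal}
if, in addition, $c(q)=v$.
\end{definition}

\begin{problem}\label{prob}
Given $\phi$, find the laws $q$ that are implemented by a stationary
pair, and decide whether an optimal stationary pair exists.
\end{problem}

We write $y_t=(a_t,b_t,z_t)$ and $\by=(\ba,\bb,\phi(\bs))$ for the part
of a stage that player~2 sees. The answer involves the following
notions.

\begin{definition}
Let $q\in\Delta(A\times B)^S$ and, for $y=(a,b,z)$, set
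$S_y=\{s\in S\mid \phi(s)=z,\ q_{ab}^s>0\}$.
\begin{enumerate}
\item A map $h\colon S\to A\times B$ is \emph{compatible} with $q$ if,
for every $y$, the set $\{s\in S\mid (h(s),\phi(s))=y\}$ is empty or
equal to $S_y$.
\item $q$ is \emph{decomposable} if it is a convex combination of
compatible maps, regarded as deterministic elements of
$\Delta(A\times B)^S$.
\item $q$ is \emph{flat} if $q_{ab}^s\in\{0,\nu_b\}$ for every
$(a,b,s)$.
\end{enumerate}
\end{definition}

Decomposability is a finite linear feasibility problem. Flat laws
satisfy $g(q)=0$ and form the degenerate family that our construction
does not cover. We will see that they never solve \eqref{e:P} when the
constraint is active.

\section{Preliminaries and necessary conditions}\label{s:pre}

A \emph{representation} of $q$ is a random variable $\bu$, independent
of $\bs$, whose law $\mu$ has full support on a finite set, together
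with a map $f$ such that $(\ba,\bb)=f(\bu,\bs)$ has conditional law $q$.
Representations exist: let $\bu$ be a random map $S\to A\times B$ with
law $\bigotimes_sq^s$. With a representation we associate the bounded
random variable
\begin{equation}\label{e:X}
X=\ln\frac{\nu_{\bb}\,\mu(\bu\mid\by)}{\mu_{\bu}},
\qquad\text{where}\quad \mu(u\mid y)=\PP(\bu=u\mid\by=y).
\end{equation}
The representation is \emph{critical} if $\E X=0$ and $X$ is not almost
surely zero.

\begin{proposition}\label{p:rep}
Let $q\in\Delta(A\times B)^S$. Then the following hold.
\begin{enumerate}
\item\label{p:rep1} Every representation satisfies
$\E X=-g(q)-I(\bu;\bs\mid\by)$.
\item\label{p:rep2} $q$ is decomposable if and only if it has a
representation with $I(\bu;\bs\mid\by)=0$. For such a representation,
$X=\ln(\nu_\bb/q_{\ba\bb}^\bs)$.
\item\label{p:rep3} If $\phi$ is injective, every representation
satisfies $I(\bu;\bs\mid\by)=0$.
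\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:rep1}: We have $\E X=I(\bu;\by)-H(\bb)$ and
\[
I(\bu;\by)+I(\bu;\bs\mid\by)=I(\bu;\by,\bs)=I(\bu;\by\mid\bs)
=H(\ba,\bb\mid\bs).
\]
The claim follows from \eqref{e:g}.

\ref{p:rep2}: Given $(\bu,\by)=(u,y)$, the law of $\bs$ is $p$
conditioned on $\{s\mid (f(u,s),\phi(s))=y\}$. For fixed $y$, the union
of these sets over $u$ is $S_y$. Hence $I(\bu;\bs\mid\by)=0$ if and only
if each of them is empty or equal to $S_y$, that is, if and only if
every $f(u,\cdot)$ is compatible. In that case
$\mu(u\mid y)=\PP(\bu=u\mid \ba=a,\bb=b,\bs=s)=\mu_u/q_{ab}^s$ whenever
$f(u,s)=(a,b)$ and $y=(a,b,\phi(s))$.

\ref{p:rep3}: Here $\by$ determines $\bs$.
\end{proof}

The first assertion below is the stationary form of the converse in
\cite{GHN,CZ}. The second describes the case of equality.

\begin{proposition}\label{p:nec}
Suppose that a stationary pair implements $q$. Then the following hold.
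\begin{enumerate}
\item\label{p:nec1} $g(q)\le0$.
\item\label{p:nec2} If $g(q)=0$, then $q$ is decomposable, and the law
of $y_t$ given $(y_{<t},\omega)$ is the law of $\by$ given $\bb=b_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:nec1}: We use Pinsker's formula relative to $\omega$ (see, e.g.,
\cite{Do}). It states that, for finite-valued processes $(y_t)$ and
$(s_t)$ that are jointly stationary with $\omega$, the entropy rate of
the pair given $\omega$ equals
$H(y_0\mid y_{<0},\omega)+H(s_0\mid s_{<0},y_\ZZ,\omega)$. Exchanging
the two processes, this rate also equals $H(\bs)$, since $y_0$ is a
function of $(s_\ZZ,\omega)$. As $b_0$ is a function of
$(y_{<0},\omega)$, we obtain
\begin{align}
H(\bs)&=H(y_0\mid y_{<0},\omega)+H(s_0\mid s_{<0},y_\ZZ,\omega)
\nonumber\\
&\le H(y_0\mid b_0)+H(s_0\mid y_0)=H(\ba,\bs\mid\bb).\label{e:pinsker}
\end{align}

\ref{p:nec2}: If $g(q)=0$, both terms in \eqref{e:pinsker} equal their
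upper bounds. The first equality gives the conditional law of $y_t$. The
second shows that the law of $s_t$ given $(s_{<t},y_\ZZ,\omega)$ depends
only on $y_t$. Hence the states are conditionally independent given
$(y_\ZZ,\omega)$, and the law of $s_0$ given
$((s_t)_{t\ne0},y_\ZZ,\omega)$ depends only on $y_0$.

Let $\bu$ be the random map that sends $s\in S$ to the pair $(a_0,b_0)$
which \eqref{e:pair} produces when $s_0$ is replaced by $s$. It is a
function of $((s_t)_{t\neq0},\omega)$. It is therefore independent of
$s_0$, and $I(\bu;s_0\mid y_0)=0$. Since $(a_0,b_0)=\bu(s_0)$,
Proposition~\ref{p:rep}\eqref{p:rep2} applies.
\end{proof}

\subsection{Synchronization with zero Lyapunov exponent}

Let $W_k$ be a random walk started at $0$ whose steps are bounded and
centered, with variance $\varsigma^2>0$. We have
$\E\max_{k\le n}W_k=\sum_{k=1}^n\E W_k^+/k$ \cite{Sp}, and the $L^1$
Berry--Esseen bound \cite{Es} gives
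$\E W_k^+=\varsigma\sqrt{k/(2\pi)}+O(1)$. Thus
\begin{equation}\label{e:max}
\E\max_{0\le k\le n}W_k=\varsigma\sqrt{2n/\pi}+O(\ln n).
\end{equation}

Let $\TT=\mathbb R/\ZZ$, identified with $[0,1[$, and let $|x-x'|$ be
the distance on this circle. The \emph{shuffle} with parameters
$(\alpha,\beta,\zeta)\in\TT^3$ reflects an arc and then rotates the
circle:
\[
\theta x=\begin{cases}
\zeta+\alpha+\beta-x,&\text{if $x$ is in the open arc going positively
from $\alpha$ to $\beta$};\\
\zeta+x,&\text{otherwise.}
\end{cases}
\]
It is a measure-preserving bijection, and its inverse is the shuffle
with parameters $(\alpha+\zeta,\beta+\zeta,-\zeta)$. A random shuffle is
\emph{uniform} if its parameters are uniform on $\TT^3$. The inverse of
a uniform shuffle is uniform.

We consider pairs $(\Phi,D)$ in which $D\subset\TT$ is finite and
nonempty, and $\Phi\colon\TT\to\TT$ is affine with nonzero slope on each
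arc of $\TT\setminus D$. A Markov kernel $\Lambda$ from $\TT$ to such
pairs is \emph{admissible} if there are $K,M\ge1$ such that, for $U$
uniform and $(\Phi,D)$ drawn from $\Lambda(U)$,
\begin{enumerate}
\item[(a)] $\PP(\dist(U,D)\le r)\le Kr$ for every $r>0$;
\item[(b)] $\ln|\Phi'(U)|$ is centered, has positive variance, and is at
most $\ln M$ in absolute value.
\end{enumerate}

\begin{proposition}\label{p:sync}
Let $\Lambda$ be admissible and let $(\theta_k,\Phi_k,D_k)_{k\ge1}$ be
adapted to a filtration $(\cF_k)_{k\ge0}$. Let $\xi_0,\xi_0'\in\TT$ be
$\cF_0$-measurable and set $\xi_k=\Phi_k\theta_k\xi_{k-1}$ and
$\xi_k'=\Phi_k\theta_k\xi_{k-1}'$. Suppose that $\theta_k$ is a uniform
shuffle independent of $\cF_{k-1}$, with parameters
$(\alpha_k,\beta_k,\zeta_k)$, and that, given $\cF_{k-1}$ and
$\theta_k$, the pair $(\Phi_k,D_k)$ has law
$\Lambda(\theta_k\xi_{k-1})$. Then the expected number of $k\le N$ for
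which $\theta_k\xi_{k-1}$ and $\theta_k\xi_{k-1}'$ do not lie in the
same arc of $\TT\setminus D_k$ is $O(\sqrt N)$, with a constant
depending only on $\Lambda$.
\end{proposition}

\begin{proof}
Set $d_k=|\xi_k-\xi_k'|$, $Y_k=\ln|\Phi_k'(\theta_k\xi_{k-1})|$,
$W_k=Y_1+\cdots+Y_k$, and
\[
\rho_k=\min\big\{\dist(\xi_{k-1},\{\alpha_k,\beta_k\}),\
\dist(\theta_k\xi_{k-1},D_k)\big\}.
\]
Given $\cF_{k-1}$, the triple
$(\alpha_k-\xi_{k-1},\beta_k-\xi_{k-1},\theta_k\xi_{k-1})$ is uniform on
$\TT^3$. Hence $(\rho_k,Y_k)$ is independent of $\cF_{k-1}$, its law
does not depend on $k$, and $\PP(\rho_k\le r)\le K'r$ with $K'=K+4$.

Call step $k$ \emph{good} if $d_{k-1}<\rho_k$, and \emph{bad} otherwise.
At a good step the two shuffled points lie in the same arc and
$d_k\le e^{Y_k}d_{k-1}$. It therefore suffices to count bad steps. By
induction, the first $n$ steps are good whenever
\begin{equation}\label{e:R}
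d_0<R_n:=\min_{1\le k\le n}\rho_ke^{-W_{k-1}}.
\end{equation}
Note that $R_n\le1/2$. Below, $\kappa_1,\kappa_2,\kappa_3$ are positive
constants depending only on $\Lambda$.

\emph{Step 1: close orbits stay close.} We have
$R_{n+1}=\min\{\rho_1,e^{-Y_1}R_n'\}$, where $R_n'$ is a copy of $R_n$
independent of $(\rho_1,Y_1)$. Equivalently,
\[
\ln\frac1{R_{n+1}}=Y_1+\ln\frac1{R_n'}
+\ln^+\frac{e^{-Y_1}R_n'}{\rho_1},\qquad
R_{n+1}=e^{-Y_1}R_n'-\big(e^{-Y_1}R_n'-\rho_1\big)^+.
\]
For every $r>0$, $\E\ln^+(r/\rho_1)\le K'r$ and
$\E(r-\rho_1)^+\le K'r^2$. Using these bounds with $r=MR_n'$, we get
\begin{align}
\E\ln(1/R_{n+1})&\le\E\ln(1/R_n)+K'M\,\E R_n,\label{e:R1}\\
\E R_n\ge\E R_{n+1}&\ge\E e^{-Y_1}\,\E R_n-K'M^2\,\E R_n^2.\label{e:R2}
\end{align}
Now $\E\ln(1/R_1)$ is finite and $\ln(1/R_{N+1})\ge\max_{k\le N}W_k$.
Summing \eqref{e:R1} and using \eqref{e:max} gives
$\sum_{n\le N}\E R_n\ge\kappa_1\sqrt N$. By (b) and the strict Jensen
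inequality, $\E e^{-Y_1}>1$. Hence \eqref{e:R2} yields
\begin{equation}\label{e:sumR}
\sum_{n=1}^N\E R_n^2\ge\kappa_2\sqrt N.
\end{equation}

\emph{Step 2: any two orbits can become close.} We claim that
\begin{equation}\label{e:minor}
(\forall r\in\left]0,1/2\right])\quad
\PP(d_k<r\mid\cF_{k-1})\ge\kappa_3r^2.
\end{equation}
Set $\delta=r/(K+M)$, $x=\xi_{k-1}$, and $x'=\xi'_{k-1}$. Suppose first
that $|x-x'|\ge\delta$. If $\alpha_k\in\left]x-\delta/2,x\right[$ and
$\beta_k\in\left]x'-\delta/2,x'\right[$, the reflection fixes $x'$ and
sends $x$ into $\left]x'-\delta,x'\right[$. Suppose next that
$|x-x'|<\delta$. Then, with probability at least $1/4$, both $\alpha_k$
and $\beta_k$ avoid the short arc between $x$ and $x'$, and the distance
is preserved. In both cases, $|\theta_kx-\theta_kx'|<\delta$ on an event
of probability at least $\delta^2/4$ determined by $(\alpha_k,\beta_k)$.
Given these two parameters, $\theta_kx$ is uniform, so
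$\dist(\theta_kx,D_k)>\delta$ with probability at least
$1-K\delta\ge1/2$. When both events occur, $d_k<M\delta\le r$. This
proves \eqref{e:minor}.

\emph{Step 3: counting.} Let $E_{k,n}$ be the event that step $k$ is bad
and steps $k+2,\ldots,k+n+1$ are good. Apply \eqref{e:minor} to step
$k+1$ and \eqref{e:R} to the $n$ following steps, whose radius is a copy
of $R_n$ independent of $\cF_{k+1}$. This gives
\[
\PP(E_{k,n})\ge\kappa_3\,\PP(\text{step $k$ is bad})\,\E R_n^2.
\]
On $E_{k,n}$, the last bad step up to time $k+n+1$ is $k$ or $k+1$. So
at most two of these events occur for each value of $k+n$. Summing over
$1\le k,n\le N$ and using \eqref{e:sumR}, we conclude that
$\kappa_2\kappa_3\sqrt N\sum_{k\le N}\PP(\text{step $k$ is bad})\le4N$.
\end{proof}

\section{Attainability in the critical case}\label{s:crit}

Throughout this section, $q$ has a critical representation $(\bu,f)$.
Partition $[0,1[$ into half-open intervals $L_u$ of lengths $\mu_u$, and
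also into half-open intervals $J_b$ of lengths $\nu_b$. For every
$y=(a,b,z)$ of positive probability, partition $J_b$ into half-open
intervals $J_{y,u}$ of lengths $\nu_b\,\mu(u\mid y)$. We define two
families of maps, all of whose pieces are increasing and affine.
\begin{itemize}
\item The \emph{backward map} $F_s$ sends each $L_u$ onto $J_{y,u}$,
where $y=(f(u,s),\phi(s))$.
\item The \emph{forward map} $G_{a,z}$ sends each nonempty $J_{y,u}$
onto $L_u$, for every $b$ such that $y=(a,b,z)$ has positive
probability. It is the identity on the remaining intervals $J_b$.
\end{itemize}
Let $w$ be uniform and independent of $\bs$, define $\bu$ by
$w\in L_\bu$, and set $x=F_\bs(w)$. Then
\begin{equation}\label{e:one}
x\in J_\bb,\qquad w=G_{\ba,\phi(\bs)}(x),\qquad \ln F_\bs'(w)=X,\qquad
x\text{ is uniform}.
\end{equation}
The first three properties hold by construction. For the last, $x$ is
uniform on $J_{\by,\bu}$ given $(\bu,\bs)$. It is therefore uniform on
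$J_\bb$ given $\by$, and $\bb$ has law $\nu$.

A \emph{schedule} is a sequence of shuffles $(\theta_t)_{t\in\ZZ}$ in
which $\theta_t$ is a measurable function of $(z_{<t},\omega)$.

\begin{algorithm}\label{alg}
Given a schedule and $n\in\ZZ$, let $w_n$ be uniform and independent of
$(s_{\le n},\omega)$, and iterate
\[
\begin{array}{l}
\text{For }t=n,n-1,n-2,\ldots\\
\left\lfloor
\begin{array}{l}
(a_t,b_t)=f(u,s_t),\text{ where }w_t\in L_u\\
x_t=F_{s_t}(w_t)\\
w_{t-1}=\theta_t^{-1}x_t.
\end{array}\right.
\end{array}
\]
\end{algorithm}

Shuffles preserve the uniform law. Hence \eqref{e:one} and a backward
induction show that, for $t\le n$,
\begin{equation}\label{e:inv}
\begin{aligned}
&w_t\text{ is uniform and independent of }(s_{\le t},\omega),\\
&x_t\text{ is uniform and independent of }(s_{<t},\omega).
\end{aligned}
\end{equation}
The laws of $(\omega,s_{\le n},w_{\le n})$ are thus consistent as $n$
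varies, and they define a unique process indexed by $\ZZ$, which we call
the \emph{run}. Every stage of the run has law exactly $p_sq_{ab}^s$.
The run is stationary if the schedule commutes with the shift. It also
satisfies the forward recursion
\begin{equation}\label{e:fwd}
x_{t+1}=\theta_{t+1}G_{a_t,z_t}(x_t),\qquad x_t\in J_{b_t},
\end{equation}
whose maps are known to player~2.

It remains to show that each player can compute his or her action
without being given a starting point. For a stationary play, let $e_n^+$
be the least probability of error in guessing $a_0$ from
$(s_{\le n},\omega)$, and let $e_n^-$ be the least probability of error
in guessing $b_0$ from $(a_{-n}^{-1},z_{<0},\omega)$. The sum
$e_n=e_n^++e_n^-$ is nonincreasing. If a stationary run satisfies
$e_n\to0$, then $a_0$ is almost surely a measurable function of
$(s_\ZZ,\omega)$, and $b_0$ of $(a_{<0},z_{<0},\omega)$. By
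stationarity, these two functions form a stationary pair that implements
$q$.

The next lemma covers both the schedule $\theta_t=\omega_t$, which is
the case $\ell=1$, and the sparse randomization needed for pure
strategies.

\begin{lemma}\label{l:block}
Let $(\omega_t)$ be i.i.d.\ uniform shuffles. Let $(m,\ell)=(0,1)$ or
$1\le m<\ell$, and let $\Theta$ be a map from $\phi(S)^m$ to shuffles.
Consider the schedule
\[
\theta_t=\begin{cases}
\omega_t,&\text{if }t\equiv1,\ldots,m+1\pmod\ell;\\
\Theta(z_{t-m}^{t-1}),&\text{otherwise.}
\end{cases}
\]
Then, for $n=N\ell$, there are guesses $\hat a_t$, depending on
$(s_1^n,\omega)$, and $\hat b_t$, depending on
$(a_1^{t-1},z_1^{t-1},\omega)$, such that
\[
\sum_{t=1}^n\big(\PP(\hat a_t\ne a_t)+\PP(\hat b_t\ne b_t)\big)
=O(\sqrt N)\qquad\text{as }N\to\infty.
\]
\end{lemma}

\begin{proof}
Obtain $\hat a_t$ from the backward recursion with $x_{n+1}$ replaced by
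$0$. Obtain $\hat b_t$ from \eqref{e:fwd}, driven by the true
$(a_t,z_t)$, with $x_1$ replaced by $\theta_10$. We apply
Proposition~\ref{p:sync} in each direction, one step being a block of
$\ell$ stages. For the block $\{1,\ldots,\ell\}$, the two maps are
\[
\Phi^+=F_{s_1}\theta_2^{-1}F_{s_2}\cdots\theta_\ell^{-1}F_{s_\ell},
\qquad
\Phi^-=G_{a_\ell,z_\ell}\theta_\ell\cdots
G_{a_2,z_2}\theta_2G_{a_1,z_1},
\]
so that $\Phi^+w_\ell=x_1$ and $\Phi^-x_1=w_\ell$. Let $D^\pm$ be the
set of points whose orbit under the successive factors of $\Phi^\pm$
meets an endpoint of a piece of the next factor. If the true and the
guessed orbits enter a block in the same arc of $\TT\setminus D^\pm$,
all the corresponding guesses in this block are correct.

\emph{Independence.} In the backward direction, $\xi_0=x_{n+1}$, and the
step for the above block is $\Phi^+\omega_{\ell+1}^{-1}$. The pair
$(\Phi^+,D^+)$ is a function of $(s_1^\ell,\omega_2^\ell)$. By
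\eqref{e:inv}, the point $\xi_0$, the shuffles between blocks, and the
maps of the blocks are all independent. The hypotheses thus hold with a
constant kernel.

In the forward direction, $\xi_k=w_{k\ell}$ and the first step is
$\Phi^-\omega_1$. Let $\cF_k$ be generated by
$(w_{k\ell},s_{\le k\ell},\omega_{\le k\ell})$, which determines the run
up to time $k\ell$. By \eqref{e:inv}, $\omega_1$ is independent of
$\cF_0$, and $\Xi=(w_\ell,s_1^\ell,\omega_2^\ell)$ is independent of
$(s_{\le0},\omega_{\le1})$. Moreover, $\Xi$ determines $x_1$ and
$(\Phi^-,D^-)$. Conditioning on $\cF_0$ and $\omega_1$ is the same as
conditioning on $(x_1,s_{\le0},\omega_{\le1})$. The conditional law of
$(\Phi^-,D^-)$ is therefore its law given $x_1=\omega_1\xi_0$. The same
argument, with the same kernel, applies to every block.

\emph{Admissibility.} Given $\omega$, each of the sets $D^\pm$ ranges
over boundedly many sets of bounded cardinality, while $w_\ell$ and
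$x_1$ are uniform by \eqref{e:inv}. This gives (a). The logarithms of
the absolute slopes along the true orbit are
$\pm(X_1+\cdots+X_\ell)$, where $X_t=\ln F_{s_t}'(w_t)$ has the law of
$X$. They are bounded and centered. Their variance is positive if
$\ell=1$. If $\ell>1$, then $\theta_2=\omega_2$, and
$(x_2,X_2,\ldots,X_\ell)$ is a function of
$(w_\ell,s_2^\ell,\omega_3^\ell)$. Hence
$(w_1,s_1)=(\omega_2^{-1}x_2,s_1)$ is independent of
$(X_2,\ldots,X_\ell)$, and the variance is at least that of $X$. This
gives (b).
\end{proof}

\begin{theorem}\label{t:crit}
Suppose that $q$ has a critical representation. Then the following hold.
\begin{enumerate}
\item\label{t:crit1} $q$ is implemented by a stationary pair with an
i.i.d.\ device and $e_n=O(n^{-1/2})$.
\item\label{t:crit2} If $\phi$ is not constant, $q$ is implemented by a
pure stationary pair.
\end{enumerate}
\end{theorem}

\begin{proof}
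\ref{t:crit1}: Take $\theta_t=\omega_t$. The run is stationary, and
Lemma~\ref{l:block} with $\ell=1$ gives $ne_n=O(\sqrt n)$.

\ref{t:crit2}: We use past signals in place of the device. A \emph{rule}
is a measurable map $\Theta$ defining a schedule
$\theta_t=\Theta(z_{t-1},z_{t-2},\ldots)$. It is \emph{local} if it
depends on finitely many coordinates. Every rule gives the stage law
$q$, so it suffices to find one with $e_n(\Theta)\to0$. If two rules are
run from the same $w_n$ with the same states, their actions at times
$-n,\ldots,n$ coincide unless one of $2n$ shuffles differs. Hence
\begin{equation}\label{e:lip}
|e_n(\Theta)-e_n(\Theta')|\le4n\,\PP(\Theta\ne\Theta').
\end{equation}

\emph{Claim.} For every local rule $\Theta$ and every
$\varepsilon\in\left]0,1\right[$, there are arbitrarily large $n$ and
local rules $\Theta'$ such that $\PP(\Theta'\ne\Theta)\le\varepsilon$
and $e_n(\Theta')\le\varepsilon$.

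Suppose that $\Theta$ depends on the last $m\ge1$ signals, and choose
$\ell$ with $(m+1)/\ell\le\varepsilon/2$. For large $n=N\ell$, the sum
in Lemma~\ref{l:block} is at most $n\varepsilon/2$. The actions and
guesses at stages $1,\ldots,n$ are functions of $(w_n,s_1^n,\omega)$,
and $(w_n,s_1^n)$ is independent of $\omega$. We can thus fix a value of
$\omega$ for which the same bound holds. This produces a model with $n$
stages and no device. Its shuffle at stage $j$ is
$\vartheta_j(z_{j-m}^{j-1})$, where $\vartheta_j$ is constant for a
fraction $(m+1)/\ell$ of the indices and equals $\Theta$ for the others.
If $\varepsilon_j$ is the sum of its two error probabilities at stage
$j$, then $\sum_j\varepsilon_j\le n\varepsilon/2$.

Since $\phi$ is not constant, the shift on $(z_t)$ is aperiodic.
Rokhlin's lemma (see, e.g., \cite{Do}) provides a tower of height $n$
whose complement has arbitrarily small probability. Approximate the
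level in this tower by a function of finitely many signals, and then
delay this function. We obtain a clock $\chi_t\in\{1,\ldots,n\}$, which
is a fixed function of finitely many of $z_{t-n},z_{t-n-1},\ldots$, such
that
\[
\PP(\chi_{t+1}\not\equiv\chi_t+1\bmod n)\le\varepsilon/(8n).
\]
Define $\Theta'$ by $\theta_t=\vartheta_{\chi_t}(z_{t-m}^{t-1})$.

For $1\le j\le n$, let $\Omega_j$ be the event that $\chi_{i-j}=i$ for
$i=1,\ldots,n$. These events are disjoint and equiprobable, so each has
probability at most $1/n$. Their union has probability at least
$1-\varepsilon/4$. It follows that
$\PP(\Theta'\ne\Theta)\le\varepsilon/4+\varepsilon/2$. Next, $\Omega_j$
is determined by $z_{\le-j}$, so by \eqref{e:inv} it is independent of
$(w_{n-j},s_{1-j}^{n-j})$. Given $\Omega_j$, the stages
$1-j,\ldots,n-j$ of the run of $\Theta'$ are therefore distributed as
the above model. Both players know $j=\chi_0$ and can use the guesses of
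its stage $j$. Hence
\[
e_n(\Theta')\le2\cdot\frac\varepsilon4+\frac1n\sum_{j=1}^n\varepsilon_j
\le\varepsilon,
\]
which proves the claim.

Start with a constant rule $\Theta_0$ and $n_0=1$. For $i\ge1$, apply
the claim to $\Theta_{i-1}$ with $\varepsilon=2^{-i}/n_{i-1}$ to get
$\Theta_i$ and $n_i>n_{i-1}$. By the Borel--Cantelli lemma, the sequence
$(\Theta_i)$ is almost surely eventually constant. Its limit $\Theta$ is
a rule with $\PP(\Theta\ne\Theta_i)\le2^{-i}/n_i$. Then \eqref{e:lip}
gives $e_{n_i}(\Theta)\le5\cdot2^{-i}\to0$.
\end{proof}

\section{General case}\label{s:gen}

We now turn to Problem~\ref{prob}. For laws with $g(q)<0$, we use the
strong functional representation lemma of Li and El~Gamal
\cite[Theorem~1]{LE}. For every finite-valued pair $(\bs,\by)$, it
provides $\bu$ independent of $\bs$ such that $\by$ is a function of
$(\bu,\bs)$ and, with information measured in bits,
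\begin{equation}\label{e:sfrl}
I(\bu;\bs\mid\by)\le\log_2\big(I(\bs;\by)+1\big)+4.
\end{equation}
Replacing $\bu$ by the map $s\mapsto y$ that it induces makes it
finite-valued and preserves \eqref{e:sfrl}.

\begin{theorem}\label{t:main}
Let $q\in\Delta(A\times B)^S$ be a law that is not flat. Then the
following hold.
\begin{enumerate}
\item\label{t:main1} $q$ is implemented by a stationary pair if and only
if either $g(q)<0$, or $g(q)=0$ and $q$ is decomposable. In the second
case the pair can be taken pure, provided that $\phi$ is not constant.
\item\label{t:main2} If $\phi$ is injective, $q$ is implemented by a
pure stationary pair if and only if $g(q)\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:main1}: Necessity is Proposition~\ref{p:nec}. If $g(q)=0$ and $q$
is decomposable, Proposition~\ref{p:rep} gives a representation with
$\E X=0$ and $X=\ln(\nu_\bb/q_{\ba\bb}^\bs)$. It is critical because $q$
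is not flat, and Theorem~\ref{t:crit} applies.

Now let $g(q)<0$, and suppose first that $q$ has a representation with
$\E X>0$. We use up the slack by enlarging the action set of player~2.
Let $\eta$ be an independent Bernoulli variable with mean $\delta$, and
set
\[
\tilde\bu=(\bu,\eta),\qquad
\tilde\bb=\begin{cases}(\bb,*),&\text{if }\eta=0;\\
(\bb,(\bu,\bs)),&\text{if }\eta=1.\end{cases}
\]
Then $\tilde\bu$ represents the conditional law of $(\ba,\tilde\bb)$.
The associated variable \eqref{e:X} equals $X$ if $\eta=0$ and
$\ln p_\bs<0$ if $\eta=1$. Its mean $(1-\delta)\E X-\delta H(\bs)$
vanishes for some $\delta\in\left]0,1\right[$, and the representation is
then critical. Theorem~\ref{t:crit} implements the enlarged law. Neither
map in \eqref{e:pair} reads the actions of player~2, so projecting them
onto $B$ gives a stationary pair that implements $q$. It can be taken
pure if $\phi$ is not constant.

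In general, group the stages by $k$. The product game has states $S^k$
and coordinatewise monitoring, and $g(q^{\otimes k})=kg(q)$. By
\eqref{e:sfrl} and Proposition~\ref{p:rep}\eqref{p:rep1},
$q^{\otimes k}$ has a representation with
$\E X\ge-kg(q)-O(\ln k)$, which is positive for large $k$. So
$q^{\otimes k}$ is implemented in the product game. Play this pair on
consecutive blocks of $k$ stages, with a uniform offset modulo $k$ that
is included in the device. The result is a stationary pair of the
original game, and it implements $q$.

\ref{t:main2}: By Proposition~\ref{p:rep}, $q$ is decomposable and every
representation has $\E X=-g(q)$. No grouping is needed, and the pairs
obtained above can be taken pure.
\end{proof}

\begin{theorem}\label{t:value}
Suppose that the constraint in \eqref{e:P} is active. Then the following
are equivalent.
\begin{enumerate}
\item\label{t:v1} There is an optimal stationary pair.
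\item\label{t:v2} There is a pure optimal stationary pair.
\item\label{t:v3} Some solution $\bar q$ to \eqref{e:P} satisfies
$\bar q^{\,s}=\bar q^{\,s'}$ whenever $\phi(s)=\phi(s')$.
\end{enumerate}
These conditions always hold if $\phi$ is injective, and they never hold
if $\phi$ is constant.
\end{theorem}

\begin{proof}
Let $\bar q$ be a solution, with marginal $\bar\nu$. By
\cite[Proposition~5.1]{BL}, $g(\bar q)=0$ and $\bar q$ minimizes
$c+\bar\lambda g$ over $\Delta(A\times B)^S$ for some $\bar\lambda>0$.
For every $q$, we have
$g(q)\le\sum p_sq_{ab}^s\ln(q_{ab}^s/\bar\nu_b)$, with equality at
$\bar q$. So $\bar q$ is still a minimizer when $g$ is replaced by this
majorant, and therefore
\begin{equation}\label{e:gibbs}
\bar q_{ab}^{\,s}=\frac{\bar\nu_be^{-c_{ab}^s/\bar\lambda}}
{\sum_{a',b'}\bar\nu_{b'}e^{-c_{a'b'}^s/\bar\lambda}}.
\end{equation}
In particular, every $\bar q^{\,s}$ has support $A\times\supp\bar\nu$.
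This has three consequences.

First, $\bar q$ is not flat, since otherwise $\bar q^{\,s}$ would have
total mass $|A|\ge2$. Second, the compatible maps are the maps into
$A\times\supp\bar\nu$ that are constant on the fibers of $\phi$. Hence
$\bar q$ is decomposable if and only if $\bar q^{\,s}$ depends only on
$\phi(s)$. Third, $\bar q^{\,s}$ cannot be the same for all $s$, since
this would give $g(\bar q)=-H(\ba\mid\bb)<0$.

Thus \ref{t:v3} fails if $\phi$ is constant, and it trivially holds if
$\phi$ is injective. By Proposition~\ref{p:nec}, an optimal pair
implements a decomposable solution, so \ref{t:v1} implies \ref{t:v3}. By
Theorem~\ref{t:main}\eqref{t:main1}, \ref{t:v3} implies \ref{t:v2},
which implies \ref{t:v1}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Since $g$ is convex and negative at the uniform law, the laws with
$g<0$ are dense in the feasible set. The infimum of the costs of
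stationary pairs is thus $v$ for every $\phi$. If $g_0<0$,
Theorem~\ref{t:main} shows that it is attained for every $\phi$.
\item By \eqref{e:gibbs}, $\bar q^{\,s}=\bar q^{\,s'}$ forces
$c_{ab}^s-c_{ab}^{s'}$ to be independent of $a$ for some $b$. Hence, for
costs outside a finite union of hyperplanes, an active problem has an
optimal stationary pair if and only if $\phi$ is injective.
\item If $c_{ab}^s=c_b^s$, then $v$ is the distortion-rate function at
rate $\ln|A|$ \cite[Section~2]{BL}. When it exceeds the minimal
distortion, Theorem~\ref{t:value} gives a deterministic stationary code
with feedforward and distortion exactly $v$. No code of the form
\eqref{e:pair} achieves this without feedforward.
\end{enumerate}
\end{remark}

\section{Advance information and examples}\label{s:info}

In this section $\phi$ is injective. For a stationary pair, the quantity
\[
\cI_n=I(s_1^n;\,y_{\le0}\mid\omega)
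\]
measures what player~2 already knows about the next $n$ states. We call
$q$ \emph{symmetric} if $\ln(q_{\ba\bb}^\bs/\nu_\bb)$ is independent of
$\bb$.

\begin{theorem}\label{t:sqrt}
Suppose that the constraint is active, let $q$ solve \eqref{e:P}, and
let $\varsigma^2>0$ be the variance of $\ln(q_{\ba\bb}^\bs/\nu_\bb)$.
Then the following hold.
\begin{enumerate}
\item\label{t:s1} For every stationary pair implementing $q$, every
$n\ge0$, and every $a\in A$, we have
$\PP(a_0=a\mid s_{\le n},\omega)>0$ almost surely. Thus no finite part
of the future ever determines the action of player~1.
\item\label{t:s2} The pair of Theorem~\ref{t:crit}\eqref{t:crit1}
satisfies $e_n^+=O(n^{-1/2})$ and
$\cI_n\le\varsigma\sqrt{2n/\pi}+O(\ln n)$.
\item\label{t:s3} If $q$ is symmetric, every stationary pair
implementing $q$ satisfies
\[
\cI_n\ge\varsigma\sqrt{2n/\pi}-O(\ln n)
\qquad\text{and}\qquad
\limsup_{n\to\infty}\,e_n^+\sqrt n\,\ln n>0.
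\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{p:nec}\eqref{p:nec2}, every pair implementing $q$
satisfies
\begin{equation}\label{e:chan}
\PP(a_t=a,s_t=s\mid y_{<t},\omega)=p_sq_{ab_t}^s/\nu_{b_t}.
\end{equation}
Hence $H(a_1^n,s_1^n\mid y_{\le0},\omega)=nH(\ba,\bs\mid\bb)=nH(\bs)$,
and
\begin{equation}\label{e:In}
\cI_n=nH(\bs)-H(s_1^n\mid y_{\le0},\omega)
=H(a_1^n\mid s_1^n,y_{\le0},\omega)\le H(a_1^n\mid s_{\le n},\omega).
\end{equation}

\ref{t:s1}: By \eqref{e:gibbs}, the probabilities \eqref{e:chan} are
bounded below by some $\kappa>0$. Given $(s_{<0},\omega)$, every value
of $(a_0,s_0^n)$ therefore has probability at least $\kappa^{n+1}$.

\ref{t:s2}: The bound on $e_n^+$ is part of Theorem~\ref{t:crit}. Given
$(s_{\le n},\omega)$, the point $x_{n+1}$ is uniform and determines
$a_1^n$. Apply \eqref{e:R} to the backward recursion with $\ell=1$.
Every point at distance less than $R_n$ from $x_{n+1}$ yields the same
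$a_1^n$, so the realized word has conditional probability at least
$R_n$. By \eqref{e:In},
\[
\cI_n\le\E\ln\frac1{R_n}\le\E\max_{0\le k\le n}W_k
+\E\max_{1\le k\le n}\ln\frac1{\rho_k}.
\]
The steps of $W$ have the law of $\ln(\nu_\bb/q_{\ba\bb}^\bs)$. The last
term is at most $1+\ln(K'n)$, because $\PP(\rho_k\le r)\le K'r$. We
conclude with \eqref{e:max}.

\ref{t:s3}: By \eqref{e:chan} and symmetry,
$W_k'=\sum_{t=1}^k\ln(q_{a_tb_t}^{s_t}/\nu_{b_t})$ is a random walk with
centered steps of variance $\varsigma^2$. Let $V_k$ be the probability
of the realized word $s_1^k$ given $(y_{\le0},\omega)$, divided by
$p_{s_1}\cdots p_{s_k}$. Then $\cI_n=\E\ln V_n$. The word $s_1^k$ is at
least as probable as the realized pair $(a_1^k,s_1^k)$, so
\eqref{e:chan} gives $\ln V_k\ge W_k'$. For $k\le n$, summing over the
values of $s_{k+1}^n$ shows that $\E[V_k/V_n]\le1$. By Jensen's
inequality,
\[
\E\max_{0\le k\le n}W_k'-\cI_n\le\E\ln\sum_{k=0}^n\frac{V_k}{V_n}
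\le\ln(n+1),
\]
and \eqref{e:max} gives the first bound. Finally, \eqref{e:In},
stationarity, and Fano's inequality give
\[
\cI_n\le\sum_{k=0}^{n-1}\big(H_2(e_k^+)+e_k^+\ln|A|\big),
\]
where $H_2$ is the binary entropy. If $e_k^+=o(1/(\sqrt k\ln k))$, this
sum is $o(\sqrt n)$, which contradicts the first bound.
\end{proof}

\subsection{The coordination games of \cite{GHN,BL}}

Let $A=B=S=\{1,\ldots,d\}$, let $p$ be uniform, and let the cost be $0$
if $a=b=s$ and $1$ otherwise. The case $d=2$ is the matching pennies
example of \cite{GHN}, and the case $d>2$ is the extended game of
\cite[Section~6.1]{BL}. The constraint is active since $g_0=\ln d$.

Minimizing the majorant used for \eqref{e:gibbs} first in $q$ and then
in the marginal shows that $\bar\nu$ maximizes
$\nu\mapsto\sum_s\ln\big(de^{-1/\bar\lambda}
+(1-e^{-1/\bar\lambda})\nu_s\big)$. This function is strictly concave
and invariant under permutations, so $\bar\nu$ is uniform. The solution
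is therefore unique. It puts mass $\gamma$ on $(s,s)$ and equal masses
on the other pairs, where $\gamma\in\left]d^{-2},1\right[$ solves
\[
H_2(\gamma)+(1-\gamma)\ln(d^2-1)=\ln d.
\]
The probability of success given $\bb$ is always $\gamma$. Hence this
solution is symmetric, and
\[
\varsigma=\sqrt{\gamma(1-\gamma)}\,\ln\frac{(d^2-1)\gamma}{1-\gamma}
=\frac{\sqrt{\gamma(1-\gamma)}}{\bar\lambda}.
\]
The laws $\bar q^{\,s}$ are distinct. By Theorem~\ref{t:value}, a
stationary pair can succeed with probability exactly $\gamma$ if and
only if $\phi$ is injective.

For $d=2$, we have $\gamma\simeq0.81071$ and
$\varsigma\sqrt{2/\pi}\simeq0.798$. In every optimal stationary play of
matching pennies, player~2 thus holds at least about $0.798\sqrt n$ nats
on the next $n$ coins when $n$ is large. Algorithm~\ref{alg} with
i.i.d.\ shuffles meets the bound $\varsigma\sqrt{2n/\pi}$ for all $n$
simultaneously, up to $O(\ln n)$.

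\section{Conclusions}

Observing past states does not change the value of the coordination
game, but it decides whether stationary strategies attain this value.
When the constraint is active, they always do if past states are
observed, and they never do if these are hidden. In symmetric games,
exact optimality requires advance information of order $\sqrt n$, with a
sharp constant.

Three points are left open. We have not decided which decomposable flat
laws are implementable; for the value, this matters only when $g_0=0$.
For noninjective $\phi$, our construction uses a device when $g(q)<0$,
and also on the boundary when $\phi$ is constant. Finally, the upper
bounds of Theorem~\ref{t:sqrt} are proved with an i.i.d.\ device, and
our pure strategies come with no rate.

\end{document}
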